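\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\Pt}{\mathcal P}
\newcommand{\CC}{\mathbb C}
\newcommand{\h}{^{\mathsf H}}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\bs}{\mathbf s}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bk}{\mathbf k}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Nearly optimal robustness of realizations\\ under frequency-domain specifications}
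\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor of order $\log(n+1)$, the best robustness radius among the minimal realizations of a transfer function of degree $n$, for every compact frequency-domain specification and for unstructured complex perturbations. The characterization involves only the transfer function and the specification, its constants do not depend on the number of inputs and outputs, and the logarithm cannot be removed. In particular, every asymptotically stable discrete-time system has a realization whose $H_\infty$ sensitivity is within this factor of the lower bound obtained by shifting the frequency and the feedthrough.
\end{abstract}

\section{Introduction}

Realizations of the same transfer function can react very differently when their coefficients are perturbed. We ask how robust the best of them is. The systems have the form
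\[
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\]
with $x_k\in\CC^n$, $u_k\in\CC^m$, $y_k\in\CC^p$ and $n\ge1$. The model $\M=\{A,B,C,D\}$ is minimal and has the transfer function $\T(z)=C(zI-A)^{-1}B+D$. The other minimal realizations are $\M_T=\{TAT^{-1},TB,CT^{-1},D\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the maximum of $\|\cdot\|$ on the unit circle. The letter $c$ denotes positive absolute constants.

Mehrmann and Van Dooren \cite{MVd} studied this question when the property to be preserved is passivity. They constructed realizations whose passivity radius is at least the supremum of the $\xi$ for which $\T((1-\xi)z)-\xi I$ is strictly passive. In continuous time they showed that the analogous shift gives the optimum \cite{MVc}. Algorithms and an extension to descriptor systems are given in \cite{MiV,BPV}. Thus a question about coefficients is answered by the response of the transfer function to a shift of its argument.

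Passivity is rarely the only requirement. A filter has to stay within a tolerance of its design, and a controller has to keep stabilizing its plant, which can fail under very small perturbations \cite{KB}. The literature on finite word length optimizes various sensitivity measures over $T$ \cite{GL}, and the complex stability radius of a given loop can be maximized with linear matrix inequalities \cite{FG,CWL}. Such a computation does not tell which features of $\T$ determine the optimal radius. The argument for passivity does not carry over either, since it relies on a quadratic constraint that is the same at all frequencies. The general-purpose tool, John's ellipsoid as used in \cite{BNT}, loses a factor $\sqrt n$.

In this paper we treat all compact frequency-domain specifications, for unstructured complex perturbations of $\{A,B,C,D\}$. Theorem~\ref{thm:main} shows that, up to a factor $c\log(n+1)$, the optimal radius is the largest frequency scale on which a slowly varying weight separates the shifted transfer function from the forbidden values. It has the following explicit consequences.
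\begin{itemize}
\item For asymptotically stable $\T$ and any prescribed $H_\infty$ tolerance, the shift bound is attained within $c\log(n+1)$. The least $H_\infty$ sensitivity lies between $1+\|\T'\|_\infty$ and $c\log(n+1)(1+\|\T'\|_\infty)$ (Theorem~\ref{thm:acc} and Corollary~\ref{cor:sens}).
\item A controller, stable or not, has one realization for all loops with stability margin at least $b\le\frac12$. Its radius is at least the smaller of $b$ and the shift bound, divided by $c\log(n+1)$ (Theorem~\ref{thm:gap}).
\item For an asymptotically stable scalar system with frequency-dependent tolerances, the optimal radius is given within $c\log(n+1)$ by the divided differences of $\T$ (Theorem~\ref{thm:mask}). For fixed $m$ and $p$ and any compact specification, it is given within $O(\log(n+1))$ by a joint spectral radius (Theorem~\ref{thm:jsr}).
\end{itemize}
The logarithm is necessary, already for the $H_\infty$ accuracy of scalar strictly passive systems (Theorem~\ref{thm:sharp}).

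The closest analytic results that we know concern scalar Lipschitz functions of Hermitian matrices. Nazarov and Peller \cite{NP} and Aleksandrov and Peller \cite{AP} proved logarithmic perturbation bounds for these. Lemma~\ref{lem:comm} is a version for matrix weights, and the scalar case of Corollary~\ref{cor:sens} is close to their estimates. We also use the standard duality argument for scaled gain conditions \cite{DP}, the pair decompositions of Abam and Har-Peled \cite{AH}, and the method of similar operators \cite{Bas}.

Sections~\ref{sec:spec} and~\ref{sec:rad} introduce specifications and their radii. The main theorem is stated in Section~\ref{sec:weights}, and its difficult half is proved in Section~\ref{sec:max}. Sections~\ref{sec:shift} and~\ref{sec:formulas} derive the consequences, and Section~\ref{sec:example} proves sharpness. Two auxiliary lemmas are proved in the appendices.

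\section{Frequency-domain specifications}\label{sec:spec}

We call $(u,Cx+Du)\in\CC^{m+p}$ the \emph{port vector} of $(x,u)$. The \emph{graph} of $\T$ at $z\in\CC$ is
\[
\G(z):=\{(u,Cx+Du)\mid zx=Ax+Bu\}.
\]
By controllability the solutions $(x,u)$ form a space of dimension $m$, and by observability each is determined by its port vector. Hence $\G(z)$ has dimension $m$ and depends continuously on $z$. It equals $\{(u,\T(z)u)\}$ if $z$ is not a pole, so it does not depend on the minimal realization.

\begin{definition}
A \emph{specification} is a nonempty compact set $\F$ of pairs $(z,\K)$, where $z\in\CC$ and $\K$ is a $p$-dimensional subspace of $\CC^{m+p}$. A model, minimal or not, \emph{violates} $\F$ if there are $(z,\K)\in\F$ and $(x,u)\ne0$ with
\[
zx=Ax+Bu,\qquad (u,Cx+Du)\in\K .
\]
Otherwise it \emph{satisfies} $\F$. The set of all $z$ occurring in $\F$ is denoted by $\Omega$.
\end{definition}

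A minimal model satisfies $\F$ if and only if $\G(z)\cap\K=\{0\}$ for all $(z,\K)\in\F$. We assume throughout that the nominal model does. In the following examples $z$ runs over the unit circle.

\emph{Stability.} The subspace $\K_0:=\{(0,y)\}$ excludes eigenvalues of $A$ on the circle.

\emph{Strict passivity.} For $p=m$, take all $\K$ on which $\Re(u\h y)\le0$.

\emph{A feedback loop.} For a rational plant $P$, take $\K=\{(P(z)y,y)\}$, extended continuously across the poles of $P$. This excludes closed-loop poles on the circle.

\emph{Accuracy.} For asymptotically stable $\T$ and $\eta>0$, let $\F_\eta$ consist of the pairs with
\[
\K=\{(u,y)\mid u=\Lambda(y-\T(z)u)\},\qquad \|\Lambda\|\le1/\eta .
\]
A model with transfer function $\widetilde\T$ satisfies $\F_\eta$ if and only if its state matrix has no eigenvalue on the circle and $\|\widetilde\T-\T\|_\infty<\eta$.

\section{The robustness radius}\label{sec:rad}

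The \emph{robustness radius} $\rho_\M$ is the infimum of the norms of the complex matrices
\[
\Delta=\begin{bmatrix}\Delta_A&\Delta_B\\ \Delta_C&\Delta_D\end{bmatrix}
\]
for which the perturbed model violates $\F$. In the examples above, smaller perturbations cannot move a pole across the circle, so they preserve stability. Our object is
\[
\rho^*:=\sup_{\det T\ne0}\rho_{\M_T}.
\]
We call $(x,u,d,e)$ a \emph{forced solution} if, for some $(z,\K)\in\F$,
\begin{equation}\label{forced}
zx=Ax+Bu+d,\qquad (u,Cx+Du+e)\in\K .
\end{equation}
A perturbation causes a violation exactly when $(d,e)=\Delta(x,u)$ for a forced solution with $(x,u)\ne0$. Therefore
\begin{equation}\label{radius}
\rho_\M=\inf\frac{\|(d,e)\|}{\|(x,u)\|}
\end{equation}
over these solutions. Rank one perturbations suffice, so the Frobenius norm gives the same radius. The square system \eqref{forced} has a unique solution $(x,u)=H(z,\K)(d,e)$, and $\rho_\M^{-1}=\max_\F\|H(z,\K)\|$ is finite.

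A \emph{shift} is a perturbation $\Delta=\diag(\delta I_n,\Delta_D)$. In every realization it changes $\T(z)$ into $\T(z-\delta)+\Delta_D$. The \emph{shift bound} $\Xi$ is the infimum of the norms of the shifts that cause a violation. It depends only on $\T$ and $\F$, and
\begin{equation}\label{shift}
\rho^*\le\Xi .
\end{equation}
The next lemma shows that every obstruction to a large radius comes from a matrix shift that couples polynomially many frequencies. Bold letters denote matrices with columns indexed by these frequencies, as in $\bx=[x_1,\dots,x_N]$.

\begin{lemma}\label{lem:dual}
Suppose that $\rho_{\M_T}<\eps$ for all $T$. Then there are $N\le n^2+2$ pairs $(z_j,\K_j)\in\F$, matrices $\bx,\bu,\be$ with $(\bx,\bu)\ne0$, and $E\in\CC^{N\times N}$ such that, with $Z=\diag(z_1,\dots,z_N)$,
\begin{equation}\label{dual}
\begin{gathered}
\bx(Z-E)=A\bx+B\bu,\qquad (u_j,Cx_j+Du_j+e_j)\in\K_j,\\
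\|E\|\le\eps,\qquad \|\be\|_F\le\eps\|\bu\|_F .
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
The forced solutions with $\|(x,u,d,e)\|=1$ form a compact set. Let $\mathcal C$ be the convex hull of the corresponding pairs
\[
(\eps^2xx\h-dd\h,\ \eps^2\|u\|^2-\|e\|^2).
\]
It is a compact subset of a real space of dimension $n^2+1$. Suppose that it misses the cone of pairs whose two components are positive semidefinite. Strict separation gives $X\ge0$ and $t\ge0$ with
\[
\eps^2(x\h Xx+t\|u\|^2)<d\h Xd+t\|e\|^2
\]
for all these solutions. By compactness we may take $X>0$ and $t>0$, and then scale to $t=1$. For $X=T\h T$, formula \eqref{radius} gives $\rho_{\M_T}\ge\eps$, a contradiction.

So $\mathcal C$ meets the cone. Apply Carath\'eodory's theorem and absorb the convex coefficients into the solutions. This gives $N\le n^2+2$ forced solutions, not all zero, with $\bd\bd\h\le\eps^2\bx\bx\h$ and $\|\be\|_F\le\eps\|\bu\|_F$. Hence $(\bx,\bu)\ne0$, and $\bd=\bx E$ with $\|E\|\le\eps$.
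\end{proof}

\begin{remark}{\rm
The condition $\rho_{\M_T}\ge\eps$ is the family of linear matrix inequalities
\[
\eps^2H(z,\K)\h\diag(X,I_m)H(z,\K)\le\diag(X,I_p)
\]
in $X=T\h T$. So the realizations whose existence we prove are solutions of a convex problem. If $\M$ is real and $\F$ is invariant under conjugation, then $X$ can be replaced by $(X+\overline X)/2$, and these realizations can be chosen real.}
\end{remark}

\section{Slowly varying weights}\label{sec:weights}

The shift bound looks at one frequency at a time, and it can exceed $\rho^*$ by an arbitrary factor (Remark~\ref{rem:fail}). The following notion also requires different frequencies to be compatible.

\begin{definition}
Let $\xi>0$ and $\kappa\ge1$. A \emph{$(\xi,\kappa)$-weight} is a family of inner product norms $|\cdot|_{z,r}$ on $\CC^{m+p}$, for $z\in\Omega$ and $r\ge\xi$, with the following properties, where $|\cdot|_z:=|\cdot|_{z,\xi}$.
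\begin{enumerate}
\item[\rm W1.] $r|s|_{z,r}\le\kappa\,(r+r'+|z-z'|)\,|s|_{z',r'}$ for all $s,z,z',r,r'$.
\item[\rm W2.] $\|u\|\le\kappa|(u,y)|_z$ and $\xi|(0,y)|_z\le\kappa\|y\|$ for all $u,y,z$.
\item[\rm W3.] $|g|_z\le\kappa|g-k|_z$ whenever $(z,\K)\in\F$, $k\in\K$, $g\in\G(\zeta)$ and $|\zeta-z|\le\xi$.
\end{enumerate}
We denote by $\Xi_w$ the supremum of the $\xi$ for which a $(\xi,5)$-weight exists.
\end{definition}

One may think of $|\cdot|_{z,r}$ as a norm attached to the disc with center $z$ and radius $r$. Condition W1 limits its variation, W2 fixes its size, and W3 keeps the shifted graph at a definite angle from the forbidden subspaces. No state space occurs in the definition.

\begin{theorem}\label{thm:main}
Let $\T$ have degree $n$ and satisfy the specification $\F$.
\begin{enumerate}
\item If a $(\xi,\kappa)$-weight exists, then $\T$ has a minimal realization $\M$ with
\[
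\rho_\M\ge\frac{\xi}{c_\kappa\log(n+1)},
\]
where $c_\kappa$ depends only on $\kappa$.
\item For every minimal realization $\M$ there is a $(\rho_\M/2,4)$-weight.
\end{enumerate}
In particular,
\[
\frac{\Xi_w}{c\log(n+1)}\le\rho^*\le2\,\Xi_w .
\]
\end{theorem}

Part 2 follows from \eqref{radius} and the next lemma, which we will also need for non-Euclidean norms. A norm $\|\cdot\|_\bullet$ on $\CC^n$ is extended to pairs by $\|(x,u)\|_\bullet^2=\|x\|_\bullet^2+\|u\|^2$.

\begin{lemma}\label{lem:norm}
If $\|(d,e)\|_\bullet\ge2\xi\|(x,u)\|_\bullet$ for all forced solutions, then a $(\xi,4\sqrt{m+p})$-weight exists. If $\|\cdot\|_\bullet$ is Euclidean, then a $(\xi,4)$-weight exists.
\end{lemma}
\begin{proof}
For $s=(u,y)$ and a state $x$, put $v=(x,u)$ and define the residual
\[
\varrho=(zx-Ax-Bu,\ y-Cx-Du).
\]
Consider the quotient norms
\[
|s|_{z,r}^2:=\min_x\left(\|v\|_\bullet^2+r^{-2}\|\varrho\|_\bullet^2\right).
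\]
Replacing $z'$ by $z$ changes the residual by $((z-z')x,0)$. Inserting the minimizer for $(z',r')$ therefore proves W1 with $\kappa=1$. The first part of W2 is clear, and the second follows by taking $x=0$.

Let $g\in\G(\zeta)$ be the port vector of $v=(x,u)$, where $\zeta x=Ax+Bu$ and $|\zeta-z|\le\xi$. Its residual at $z$ satisfies $\|\varrho\|_\bullet\le\xi\|v\|_\bullet$, so $|g|_z\le\sqrt2\|v\|_\bullet$. Let $v_1,\varrho_1$ attain the minimum for $g-k$. Then $(v-v_1,\varrho-\varrho_1)$ is a forced solution, and so
\[
2\xi\|v-v_1\|_\bullet\le\xi\|v\|_\bullet+\|\varrho_1\|_\bullet .
\]
Hence $\|v\|_\bullet\le2\|v_1\|_\bullet+\|\varrho_1\|_\bullet/\xi\le\sqrt5\,|g-k|_z$. This is W3 with $\kappa=\sqrt{10}$.

In the Euclidean case these are inner product norms. In general, John's theorem \cite{John} replaces each of them by an inner product norm that lies between it and $\sqrt{m+p}$ times it.
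\end{proof}

\section{Maximizing the robustness radius}\label{sec:max}

We now prove part 1 of Theorem~\ref{thm:main}. Dividing $A,B,C,D$, the frequencies and the outputs by $\xi$ divides all radii by $\xi$ and turns the weight into a $(1,\kappa)$-weight. We therefore assume $\xi=1$. In this section $\lesssim$ denotes an inequality up to a factor that depends only on $\kappa$.

Fix pairs $(z_j,\K_j)\in\F$, $j=1,\dots,N$, and let $Z=\diag(z_j)$. For a matrix of port vectors put
\[
|\bs|^2:=\sum_j|s_j|_{z_j}^2,
\]
and likewise when the columns are indexed by a subset of $\{1,\dots,N\}$. We call $E$ \emph{banded} if $E_{ij}=0$ whenever $|z_i-z_j|>1$.

We have to exclude \eqref{dual} for small $\eps$. A similarity will remove the coupling between distant frequencies at a logarithmic cost, and the remaining banded coupling will cost only a constant. The first two lemmas are proved in the appendices. Call a pair $(\I,\J)$ of disjoint nonempty subsets of $\CC$ \emph{separated} if $\dist(\I,\J)\ge2\diam\I$.

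\begin{lemma}\label{lem:pairs}
Let $\Pt$ be a set of $N$ points in $\CC$ with a nonnegative measure $\omega$. There is a family of separated pairs $(\I,\J)$ of subsets of $\Pt$ such that any two distinct points lie on opposite sides of exactly one pair, and
\[
\sum_{(\I,\J)}\bigl(\omega(\I)+\omega(\J)\bigr)\le c\,\omega(\Pt)\log N .
\]
\end{lemma}

\begin{lemma}\label{lem:sim}
If $\|E\|$ is smaller than a suitable absolute constant, then there are an invertible $V$ and a banded $E'$ with $(Z-E)V=V(Z-E')$, such that $Q:=V^{-1}-I$ satisfies
\[
\|E'\|+\|Q\|+\|ZQ-QZ\|\le c\|E\| .
\]
\end{lemma}

The next lemma measures the effect of such a similarity on port vectors.

\begin{lemma}\label{lem:comm}
For all $Q\in\CC^{N\times N}$ and all $\bs$,
\[
|\bs Q|\lesssim\log(2N)\,(\|Q\|+\|ZQ-QZ\|)\,|\bs| .
\]
\end{lemma}
\begin{proof}
Choose a maximal subset $\Pt$ of $\{z_j\}$ with mutual distances at least $1$, and move each $z_j$ to a point of $\Pt$ at distance less than $1$. By W1 the norms change by a factor of at most $3\kappa$, and the commutator changes by at most $2\|Q\|$. So we may assume that all $z_j$ lie in $\Pt$. We identify a subset of $\Pt$ with the set of indices that it carries.

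For an inner product norm $h$ write $h(\mathbf f)^2=\sum_jh(f_j)^2$. Then $h(\mathbf fW)\le h(\mathbf f)\|W\|$ for every matrix $W$. In particular, the entries of $Q$ with $z_i=z_j$ contribute at most $\|Q\|\,|\bs|$.

Let $(\I,\J)$ be separated. Choose a point $w$ of $\I$, and put
\[
r=\dist(\I,\J)\ge1,\qquad h=|\cdot|_{w,r},\qquad Y=Z_\J-wI,\qquad q=\|ZQ-QZ\| .
\]
Then $\|Z_\I-wI\|\le r/2$ and $\|Y^{-1}\|\le1/r$. The identity
\[
(ZQ-QZ)_{\I\J}=(Z_\I-wI)Q_{\I\J}-Q_{\I\J}Y
\]
gives $\|Q_{\I\J}Y\|\le2q$, and in the same way $\|YQ_{\J\I}\|\le2q$. For $i\in\I$ and $j\in\J$, condition W1 gives
\begin{align*}
h(s)&\le3\kappa|s|_{z_i},& |s|_{z_j}&\le3\kappa|z_j-w|\,h(s),\\
|s|_{z_i}&\le3\kappa r\,h(s),& r\,h(s)&\le3\kappa|z_j-w|\,|s|_{z_j}.
\end{align*}
Consequently
\begin{align*}
|\bs_\I Q_{\I\J}|&\le3\kappa\,h(\bs_\I Q_{\I\J}Y)\le18\kappa^2q\,|\bs_\I|,\\
|\bs_\J Q_{\J\I}|&\le3\kappa r\,h(\bs_\J Y^{-1})\,\|YQ_{\J\I}\|\le18\kappa^2q\,|\bs_\J| .
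\end{align*}
Now let $|\bs|=|\mathbf t|=1$, and give the index $j$ the mass $|s_j|_{z_j}^2+|t_j|_{z_j}^2$. In the inner product of $\bs Q$ with $\mathbf t$, the two blocks belonging to $(\I,\J)$ contribute at most $9\kappa^2q(\omega(\I)+\omega(\J))$. Summing over the pairs of Lemma~\ref{lem:pairs} proves the claim.
\end{proof}

A banded coupling moves the port vectors only slightly away from the graph.

\begin{lemma}\label{lem:band}
Let $\bx(Z-E)=A\bx+B\bu$, where $E$ is banded and $\|E\|$ is smaller than a suitable constant depending only on $\kappa$. Let $s_j$ be the port vector of $(x_j,u_j)$. Then there are $g_j\in\G(z_j)$ with $|\bs-\bg|\lesssim\|E\|\,|\bs|$.
\end{lemma}
\begin{proof}
Let $|\zeta-z_i|\le1$. By W3 we have $\G(\zeta)\cap\K_i=\{0\}$. Thus for each $f\in\CC^n$ the equation
\begin{equation}\label{inhom}
\zeta x=Ax+Bu+f
\end{equation}
has exactly one solution whose port vector lies in $\K_i$. Denote this port vector by $O_i(\zeta)f$. The matrix $O_i$ is rational and has no poles in the disc $|\zeta-z_i|\le1$. If $s$ is the port vector of any solution of \eqref{inhom}, then
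\begin{equation}\label{proj}
s-O_i(\zeta)f\in\G(\zeta),\qquad |O_i(\zeta)f|_{z_i}\le(1+\kappa)|s|_{z_i},
\end{equation}
where the inequality follows from W3. For a matrix $\mathbf f$ with $n$ rows define the seminorm
\[
[\mathbf f]^2:=\max_i\ \max_{|\zeta-z_i|\le1}\ \sum_j|O_i(\zeta)f_j|_{z_i}^2 .
\]
It satisfies $[\mathbf fW]\le[\mathbf f]\,\|W\|$.

Group the indices into cells according to a square grid of side $1/8$, and put $\bd=\bx E$. Fix a cell $\I$ and an index $l\in\I$. We claim that
\begin{equation}\label{cell}
[\bx_\I]\lesssim[\bd_\I]+|\bs_\I| .
\end{equation}
Let $|\zeta-z_i|\le1$ and $j\in\I$. The pair $(x_j,u_j)$ solves \eqref{inhom} with $f=d_j+(\zeta-z_j)x_j$. By \eqref{proj} and W1,
\[
|\zeta-z_j|\,|O_i(\zeta)x_j|_{z_i}\lesssim|O_i(\zeta)d_j|_{z_i}+(1+|\zeta-z_j|)\,|s_j|_{z_j}.
\]
If $|\zeta-z_l|\ge1/2$, then $|\zeta-z_j|\ge1/4$ for all $j\in\I$, and we obtain
\begin{equation}\label{far}
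\sum_{j\in\I}|O_i(\zeta)x_j|_{z_i}^2\lesssim[\bd_\I]^2+|\bs_\I|^2 .
\end{equation}
If $|\zeta-z_l|<1/2$, apply \eqref{proj} with $f=x_j$ and $s=O_l(\zeta)x_j$. Together with W1 this gives
\[
|O_i(\zeta)x_j|_{z_i}\lesssim|O_l(\zeta)x_j|_{z_l}.
\]
The function $\sum_{j\in\I}|O_l(\zeta)x_j|_{z_l}^2$ is subharmonic, and \eqref{far} with $i=l$ bounds it on the circle $|\zeta-z_l|=1/2$. The maximum principle completes the proof of \eqref{cell}.

We have $\bd_\I=\sum_\J\bx_\J E_{\J\I}$, and each cell is coupled to a bounded number of cells $\J$. Hence
\[
\sum_\I[\bd_\I]^2\lesssim\|E\|^2\sum_\I[\bx_\I]^2\lesssim\|E\|^2\Bigl(\sum_\I[\bd_\I]^2+|\bs|^2\Bigr).
\]
For small $\|E\|$ it follows that $\sum_\I[\bd_\I]^2\lesssim\|E\|^2|\bs|^2$.

Finally, for $j\in\I$ put $g_j=s_j-O_l(z_j)d_j$, which lies in $\G(z_j)$ by \eqref{proj}. By W1 and Cauchy's formula,
\[
|s_j-g_j|_{z_j}^2\lesssim\int_0^{2\pi}|O_l(z_l+e^{\imath\theta})d_j|_{z_l}^2\,d\theta .
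\]
Summing over $j\in\I$ gives $|\bs_\I-\bg_\I|^2\lesssim[\bd_\I]^2$, and summing over the cells proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $\eps=1/(c_\kappa\log(n+1))$, with $c_\kappa$ large enough for Lemmas~\ref{lem:sim} and~\ref{lem:band} to apply below. Suppose that no minimal realization has radius at least $\eps$, and take the data \eqref{dual} from Lemma~\ref{lem:dual}. Let $s_j$ be the port vector of $(x_j,u_j)$, so that $k_j:=s_j+(0,e_j)\in\K_j$.

With $V$ from Lemma~\ref{lem:sim}, put $\bx'=\bx V$, $\bu'=\bu V$ and $\bs'=\bs V$. Then $\bx'(Z-E')=A\bx'+B\bu'$, and Lemma~\ref{lem:band} gives $g_j\in\G(z_j)$ with
\[
|\bs'-\bg|\lesssim\eps|\bs'| .
\]
By W2,
\[
|(0,\be)|\le\kappa\eps\|\bu\|_F\lesssim\eps\|\bu'\|_F\lesssim\eps|\bs'| .
\]
Since $\bk-\bs'=\bs'Q+(0,\be)$, Lemma~\ref{lem:comm} yields $|\bs'-\bk|\lesssim\eps\log(2N)|\bs'|$. Condition W3 gives $|\bg|\le\kappa|\bg-\bk|$, and so
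\[
|\bs'|\le(1+\kappa)|\bs'-\bg|+\kappa|\bs'-\bk|\lesssim\eps\log(2N)\,|\bs'| .
\]
As $2N\le2n^2+4\le(n+1)^3$, a sufficiently large $c_\kappa$ forces $\bs'=0$. Then $\bu=0$, $C\bx=0$ and $A\bx=\bx(Z-E)$. Thus $CA^k\bx=0$ for all $k$, and $\bx=0$ by observability. This contradicts $(\bx,\bu)\ne0$.
\end{proof}

\section{Accuracy and fragility}\label{sec:shift}

For two important specifications a weight can be written down directly, and the shift bound is nearly attained. For $\F_\eta$, the number $\Xi$ is the supremum of the $\xi$ such that, for all $|z|=1$ and $|\delta|\le\xi$, the point $z-\delta$ is not a pole and
\begin{equation}\label{xiacc}
\|\T(z-\delta)-\T(z)\|+\xi<\eta .
\end{equation}

\begin{theorem}\label{thm:acc}
Let $\T$ be asymptotically stable of degree $n$, and let $\eta>0$. Then the specification $\F_\eta$ satisfies
\[
\frac{\Xi}{c\log(n+1)}\le\rho^*\le\Xi .
\]
\end{theorem}
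\begin{proof}
The upper bound is \eqref{shift}. Let $2\xi<\Xi$ and put $L=\eta/\xi\ge1$. For $|z|=1$ and $|\zeta-z|\le2\xi$, the Schwarz lemma gives
\[
\|\T(\zeta)-\T(z)\|\le L|\zeta-z|/2 .
\]
Integrating along the circle, we get $\|\T(z)-\T(z')\|\le L|z-z'|$ for $|z|=|z'|=1$. Define
\[
|(u,y)|_{z,r}^2:=\|u\|^2+(Lr)^{-2}\|y-\T(z)u\|^2 .
\]
Then W2 holds with $\kappa=1$. So does W1, because
\[
r|(u,y)|_{z,r}\le(r+|z-z'|)\|u\|+\|y-\T(z')u\|/L .
\]
With $\hat y=(y-\T(z)u)/\eta$ we have $|(u,y)|_z^2=\|u\|^2+\|\hat y\|^2$. Vectors in $\G(\zeta)$ with $|\zeta-z|\le\xi$ satisfy $\|\hat y\|\le\|u\|/2$, and vectors in $\K$ satisfy $\|u\|\le\|\hat y\|$. In the plane with coordinates $(\|u\|,\|\hat y\|)$, the angle between these two sectors has sine $1/\sqrt{10}$. This proves W3 with $\kappa=\sqrt{10}$. Hence $\Xi_w\ge\Xi/2$, and Theorem~\ref{thm:main} applies.
\end{proof}

Write $R(z)=(zI-A)^{-1}$. The \emph{$H_\infty$ sensitivity} of $\M$ is the norm of the derivative of the transfer function with respect to $\Delta$, namely
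\[
\sigma_\M:=\max_{|z|=1}\ \bigl\|\begin{bmatrix}CR(z)&I_p\end{bmatrix}\bigr\|\,\left\|\begin{bmatrix}R(z)B\\I_m\end{bmatrix}\right\| .
\]
Applying the Schwarz lemma along the complex lines $t\mapsto t\Delta$ shows that, for $\F_\eta$,
\begin{equation}\label{schwarz}
\sigma_\M\,\rho_\M\le\eta .
\end{equation}

\begin{corollary}\label{cor:sens}
Every asymptotically stable $\T$ of degree $n$ satisfies
\[
1+\|\T'\|_\infty\le\inf_T\sigma_{\M_T}\le c\log(n+1)\,(1+\|\T'\|_\infty).
\]
\end{corollary}
\begin{proof}
To first order a shift changes $\T$ by $\Delta_D-\delta\T'$, which gives the lower bound. By \eqref{xiacc}, $\eta/\Xi\to1+\|\T'\|_\infty$ as $\eta\to0$. The upper bound follows from \eqref{schwarz} and Theorem~\ref{thm:acc}.
\end{proof}

Now let $\T$ be a controller, with no restriction on its poles, and let $\Pi_z$ be the orthogonal projector onto $\G(z)^\perp$. Let $\F^b$ consist of all pairs $(z,\K)$ with $|z|=1$ and
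\[
\|\Pi_zk\|\ge b\|k\|\qquad\text{for all }k\in\K .
\]
It contains the loop specification of every plant that $\T$ stabilizes with generalized stability margin at least $b$, in the sense of \cite{Vin}. A perturbation smaller than the radius for $\F^b$ therefore leaves all these loops stable.

\begin{theorem}\label{thm:gap}
Let $\T$ have degree $n$, and let $0<b\le\frac12$. Then the specification $\F^b$ satisfies
\[
\frac{\min(\Xi,b)}{c\log(n+1)}\le\rho^*\le\Xi .
\]
If $\|\T(z)\|\le1$ at some point of the unit circle, then $\Xi\le7b$, so that $\min(\Xi,b)$ can be replaced by $\Xi$.
\end{theorem}
\begin{proof}
Let $2\xi<\min(\Xi,b)$, and put $\beta=b/\sqrt{1-b^2}\in[b,1]$ and $L=\beta/\xi$. Fix $z$ on the circle and write $s=s_1+s_2$ with $s_2=\Pi_zs$. The forbidden subspaces at $z$ are exactly the spaces $\{s_1=\Lambda s_2\}$ with $\|\Lambda\|\le1/\beta$. For $|\zeta-z|\le2\xi$, the graph $\G(\zeta)$ meets each of them trivially. Hence it has the form $\{s_2=\Theta(\zeta)s_1\}$, with $\Theta$ rational, $\|\Theta(\zeta)\|<\beta$ and $\Theta(z)=0$. By the Schwarz lemma,
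\[
\|\Pi_\zeta-\Pi_z\|\le\|\Theta(\zeta)\|\le L|\zeta-z|/2 .
\]
Thus $\|\Pi_z-\Pi_{z'}\|\le L|z-z'|$ on the circle. Define
\[
|s|_{z,r}^2:=\|s\|^2+(Lr)^{-2}\|\Pi_zs\|^2 .
\]
Condition W1 follows as in Theorem~\ref{thm:acc}, and W2 holds because $\xi\le\beta/2$. The square $|s|_z^2$ lies between $\|s_1\|^2+\|s_2\|^2/\beta^2$ and twice this number. The sector argument therefore gives W3 with $\kappa=\sqrt{20}$, and Theorem~\ref{thm:main} applies.

If $\|\T(z)\|\le1$, take unit vectors $u,v$ and $\Delta_D=7b\,vu\h$. The perturbed graph contains $s=(u,\T(z)u+7bv)$, and
\[
\|\Pi_zs\|\ge7b/\sqrt2\ge b(\sqrt2+7b)\ge b\|s\| .
\]
So $s$ lies in a forbidden subspace, and $\Xi\le7b$.
\end{proof}

\section{Formulas without weights}\label{sec:formulas}

Let $m=p=1$ and let $\T$ be asymptotically stable. Suppose that $\Omega$ is the unit circle, and that $\F$ contains $(z,\K_0)$ for all $|z|=1$ and at least one further pair. Every subspace other than $\K_0$ is a line $y=wu$, which forbids the value $w$ at the frequency $z$. Let $\mu(z)\in(0,\infty]$ be the distance from $\T(z)$ to the values forbidden at $z$. This setting covers tolerance masks, as well as passivity on the whole circle or on a band.

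Let $\gamma$ be the least number such that
\begin{equation}\label{gamma}
1\le\gamma\mu(z_0),\qquad |\T[z_0,\dots,z_k]|\le\gamma^k\sqrt{\mu(z_0)\mu(z_k)}
\end{equation}
for all $k\ge1$ and all $z_0,\dots,z_k$ on the circle. Here
\[
\T[z_0,\dots,z_k]=(-1)^kCR(z_0)\cdots R(z_k)B
\]
are the divided differences of $\T$.

\begin{theorem}\label{thm:mask}
Under these assumptions,
\[
\frac1{c\,\gamma\log(n+1)}\le\rho^*\le\frac2\gamma .
\]
\end{theorem}
\begin{proof}
Let $\rho=\rho_\M$. The forced solutions for $\K_0$ show that $\|R(z)\|\le1/\rho$. Let $v(z)$ be the column $(R(z)B,1)$ and $l(z)$ the row $[CR(z),\,1]$. For a forbidden value $w$, the forced solutions are given by
\begin{equation}\label{scalar}
(w-\T(z))u=CR(z)d+e,\qquad (x,u)=v(z)u+(R(z)d,0).
\end{equation}
Taking $(d,e)=l(z)\h$ yields $1\le\|v(z)\|\,\|l(z)\|\le2\mu(z)/\rho$. Moreover,
\[
|\T[z_0,\dots,z_k]|\le\rho^{1-k}\|l(z_0)\|\,\|v(z_k)\|,
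\]
and the same holds with $z_0$ and $z_k$ exchanged. The geometric mean of these two bounds shows that $\gamma\le2/\rho$.

For the lower bound put $a(z)=\sqrt{\gamma\mu(z)}\ge1$ and
\[
\|x\|_\bullet:=\sup\frac{|CR(z_0)\cdots R(z_k)x|}{\gamma^k\,a(z_0)},
\]
where $k\ge0$, the points lie on the circle, and $\mu(z_0)<\infty$. From this definition and \eqref{gamma},
\[
\|R(z)x\|_\bullet\le\gamma\|x\|_\bullet,\qquad \|R(z)B\|_\bullet\le a(z),\qquad |CR(z)x|\le a(z)\|x\|_\bullet,
\]
the last two whenever $\mu(z)<\infty$. For such a $z$ the vectors $R(z)^jB$, $j\ge1$, span $\CC^n$, so $\|\cdot\|_\bullet$ is finite. By observability it is a norm.

Now \eqref{scalar} gives $a(z)|u|\le\gamma(\|d\|_\bullet+|e|)$ and $\|x\|_\bullet\le a(z)|u|+\gamma\|d\|_\bullet$. Therefore
\begin{equation}\label{three}
\|x\|_\bullet+|u|\le3\gamma(\|d\|_\bullet+|e|).
\end{equation}
This also holds for $\K_0$, where $u=0$. Apply Lemma~\ref{lem:norm} with $\xi=1/(10\gamma)$, and then Theorem~\ref{thm:main}.
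\end{proof}

\begin{remark}\label{rem:fail}{\rm
A single frequency does not suffice in \eqref{gamma}. Take $\T(z)=\alpha(1-1/z)^2$ with $\alpha>0$, and forbid all values at distance at least $\mu(z)=\eta(1+|\T'(z)|)$ from $\T(z)$. Then $\Xi/\eta\to1$ as $\eta\to0$. But $|\T[1,-1]|=2\alpha$, so that $\rho^*\le\eta\sqrt{1+4\alpha}/\alpha$. Thus $\Xi/\rho^*$ is unbounded already for $n=2$.}
\end{remark}

For arbitrary $\T$ and $\F$, consider the compact set of square matrices $H(z,\K)\Delta$, where $(z,\K)\in\F$ and $\Delta$ is a shift of norm at most $1$. The largest spectral radius in this set is $1/\Xi$. Let
\[
\lambda:=\lim_{k\to\infty}\max\|H_1\Delta_1\cdots H_k\Delta_k\|^{1/k}
\]
be its joint spectral radius. A change of realization acts on the set by a common similarity, so $\lambda$ depends only on $\T$ and $\F$.

\begin{theorem}\label{thm:jsr}
There is a constant $c(m+p)$, depending only on $m+p$, such that for every $\T$ of degree $n$ and every specification that it satisfies,
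\[
\frac1{c(m+p)\,\lambda\log(n+1)}\le\rho^*\le\frac1\lambda .
\]
\end{theorem}
\begin{proof}
The upper bound follows from $\|H\|\le1/\rho_\M$. Let $\lambda'>\lambda$. By the theorem of Rota and Strang \cite{RS} there is a norm $\nu$ on $\CC^{n+m}$ with $\nu(H\Delta v)\le\lambda'\nu(v)$ for all matrices in the set. Put
\[
\|x\|_\bullet:=\max_H\nu(H(x,0)),\qquad t:=\max_{H,\ \|e\|\le1}\nu(H(0,e)).
\]
The first expression is a norm, because $H(d,0)=0$ implies $d=0$. Using the shifts $\diag(I,0)$ and $\diag(0,\Delta_D)$, we see that $\|x\|_\bullet$ and $t\|u\|$ are both at most $\lambda'\nu(x,u)$. For a forced solution we have $\nu(x,u)\le\|d\|_\bullet+t\|e\|$, and hence
\[
\|x\|_\bullet+t\|u\|\le2\lambda'(\|d\|_\bullet+t\|e\|).
\]
If $t=0$, then every $\K$ equals $\K_0$, so $u=0$ and the inequality remains true with $t=1$. Apply Lemma~\ref{lem:norm} to the norm $\|\cdot\|_\bullet/t$ with $\xi=1/(6\lambda')$, use Theorem~\ref{thm:main}, and let $\lambda'\to\lambda$.
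\end{proof}

Applying John's theorem directly to the norm $\|\cdot\|_\bullet$ on the state space would give $\sqrt n$ in place of the logarithm.

\section{A scalar example}\label{sec:example}

We show that the logarithm cannot be improved in Theorems~\ref{thm:main}, \ref{thm:acc}, \ref{thm:mask} and~\ref{thm:jsr}, or in Corollary~\ref{cor:sens}. The mechanism is triangular truncation, as in the classical examples for the absolute value of a matrix \cite{Dav}.

\begin{theorem}\label{thm:sharp}
For every $n$ divisible by $4$ there is a real, scalar, strictly passive $\T$ of degree $n$ with $\|\T'\|_\infty\le8$, all of whose minimal realizations satisfy
\[
\sigma_\M\ge\tfrac1{14}\log(n/2+1).
\]
For all sufficiently small $\eta$, the specification $\F_\eta$ has $\rho^*\le14\eta/\log(n/2+1)$, while each of $\Xi$, $\Xi_w$, $1/\gamma$ and $1/\lambda$ is at least $\eta/40$.
\end{theorem}
\begin{proof}
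Let $n=4N$ and $q\ge2$, and define
\[
\T(z)=1+\sum_{k=1}^{2N}(-1)^kq^{-k}\phi\bigl(q^k(1-1/z)\bigr),\qquad \phi(s)=\frac{s^2}{(1+s)^2}.
\]
This function has $2N$ double poles, all inside the unit disc. For $\Re s\ge0$ we have $|\phi(s)|\le1$ and $|\phi'(s)|\le2\min(|s|,|s|^{-2})$. Summing geometric series gives $\|\T-1\|_\infty<1$ and $\|\T'\|_\infty\le8$. In particular $\T$ is strictly passive.

Let $z_j=\exp(\imath q^{-j})$ for $j=1,\dots,2N$, and let $\mathbb L$ be the symmetric matrix with entries $\T[z_j,z_k]$. As $q\to\infty$,
\[
q^j(z_j-1)\to\imath,\qquad q^j(\T(z_j)-1)\to(-1)^j\phi(\imath)=(-1)^j\imath/2 .
\]
Hence $\mathbb L_{jk}\to(-1)^{\min(j,k)}/2$ for $j\ne k$. The submatrix with even rows and odd columns therefore tends to
\[
-\tfrac12(I+\Sigma+\dots+\Sigma^{N-1})=-(I-\Sigma)^{-1},
\]
where $\Sigma$ is the $N\times N$ cyclic down-shift with its corner entry changed to $-1$. This matrix $\Sigma$ is unitary, with eigenvalues $\exp(\imath\pi(2l-1)/N)$. So the trace norm of the limit is at least
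\[
\sum_{l=1}^N\frac{N}{\pi(2l-1)}\ge\frac N{2\pi}\log(2N+1).
\]
Fix $q$ so large that the trace norm $\|\mathbb L\|_1$ is at least $\frac N7\log(2N+1)$.

In any realization, $\mathbb L_{jk}=-CR(z_j)R(z_k)B$. Put $S=\diag(\|R(z_j)B\|)$. Then $S\mathbb LS^{-1}$ is the product of a matrix with $2N$ rows of norm at most $\sigma_\M$ and a matrix with $2N$ unit columns. Its trace norm is thus at most $2N\sigma_\M$, and the same holds for its transpose $S^{-1}\mathbb LS$. The three lines theorem, applied to $t\mapsto S^t\mathbb LS^{-t}$, gives $\|\mathbb L\|_1\le2N\sigma_\M$. This proves the bound for $\sigma_\M$, and \eqref{schwarz} gives the bound for $\rho^*$.

For small $\eta$ we have $\Xi\ge\eta/10$ by \eqref{xiacc}, and $\Xi_w\ge\Xi/2$ by the proof of Theorem~\ref{thm:acc}. On the circle, the first divided differences are at most $4\pi$ in modulus, and those of order $k\ge2$ are at most $K^k$ for some $K$ independent of $\eta$. Since $\mu=\eta$, it follows that $\gamma\le13/\eta$ for small $\eta$. Finally, \eqref{three} gives $\lambda\le3\gamma$.
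\end{proof}

\section{Conclusion}

For every compact frequency-domain specification, the transfer function determines the optimal robustness radius up to a factor logarithmic in the degree, through a criterion that does not involve the state space. This order of growth is sharp. For a uniform $H_\infty$ tolerance the criterion reduces to a shift of the frequency and the feedthrough, as in the work of Mehrmann and Van Dooren on passivity. For frequency-dependent tolerances, the interaction between frequencies matters. The realizations depend on the specification, and our upper bounds concern complex unstructured perturbations. The optimal radii for real or structured perturbations may be larger.

\appendix
\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
We follow the random ring construction of \cite{AH} and use induction on $N$. For $N\le100$ take the pairs of single points.

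For $N>100$ choose a smallest closed disc that contains at least $N/100$ points. Let $a$ be its center and $R>0$ its radius. The concentric disc of radius $2R$ is covered by $16$ squares of side $R$. Each of them fits into a disc of radius less than $R$, and so contains fewer than $N/100$ points. Thus, for every $t\in[R,2R]$, both
\[
\Pt_1=\{z\in\Pt\mid|z-a|\le t\}\qquad\text{and}\qquad\Pt_2=\Pt\setminus\Pt_1
\]
have at most $0.99N$ points. We show that for some $t$ the product $\Pt_1\times\Pt_2$ can be partitioned into separated pairs of total mass at most $c_1\omega(\Pt)$, with $c_1$ absolute. Applying the induction hypothesis to $\Pt_1$ and $\Pt_2$ then proves the lemma, provided that $c\ge c_1/\log(100/99)$.

The points with $|z-a|>10R$, if there are any, form one separated pair with $\Pt_1$. Let $\Pt_2'$ be the rest of $\Pt_2$. Subdivide the half-open square of side $32R$ centered at $a$ dyadically. Call two squares of the same side $\ell$ distant if their distance is at least $3\ell$. Call $(S,S')$ admissible if $S$ and $S'$ are distant but their parents are not. Every ordered pair of distinct points of the big square lies in exactly one admissible $S\times S'$. Each square belongs to a bounded number of admissible pairs, and these have $\diam(S\cup S')\le12\ell$.

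We use the separated pairs $(\Pt_1\cap S,\Pt_2'\cap S')$ for which both sets are nonempty. A point $z$ can occur in such a pair of side $\ell$ only if $\bigl||z-a|-t\bigr|\le12\ell$. If $t$ is uniformly distributed in $[R,2R]$, this has probability at most $24\ell/R$. Summing over the dyadic values $\ell\le32R$ shows that the expected number of pairs containing $z$ is bounded by an absolute constant. So some $t$ gives total mass at most $c_1\omega(\Pt)$.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Let $\psi$ be smooth with compact support in $\CC=\mathbb R^2$, and let $a>0$. By Fourier inversion,
\[
\bigl[\psi(a(z_i-z_j))W_{ij}\bigr]=\int_{\mathbb R^2}\widehat\psi(t)\,U_tWU_t\h\,dt
\]
with diagonal unitary matrices $U_t$. This matrix therefore has norm at most $\|\widehat\psi\|_{L^1}\|W\|$.

Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes for $|z|\ge1$. With $\psi(z)=(\chi(z/2)-\chi(z))/z$ we have
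\[
\frac{1-\chi(z)}z=\sum_{k\ge0}2^{-k}\psi(2^{-k}z),
\]
where the quotients are taken to be $0$ at $z=0$. Hence the linear maps
\[
\Phi(W)=\bigl[\chi(z_i-z_j)W_{ij}\bigr],\qquad
\Gamma(W)=\Bigl[\frac{1-\chi(z_i-z_j)}{z_i-z_j}W_{ij}\Bigr]
\]
are bounded by an absolute constant. The matrix $\Phi(W)$ is banded, and
\[
Z\Gamma(W)-\Gamma(W)Z=W-\Phi(W).
\]
For small $\|E\|$, the continuous map
\[
W\mapsto E+E\,\Gamma(W)-\Gamma(W)\Phi(W)
\]
sends the ball $\|W\|\le2\|E\|$ into itself, so it has a fixed point $W$. Put $V=I+\Gamma(W)$ and $E'=\Phi(W)$. The fixed point equation is exactly $(Z-E)V=V(Z-E')$. For small $\|E\|$ we have $\|V^{-1}\|\le2$, and the estimates follow from
\[
Q=-\Gamma(W)V^{-1},\qquad ZQ-QZ=-V^{-1}(W-\Phi(W))V^{-1}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{AH} M.~A. Abam and S.~Har-Peled. New constructions of SSPDs and their applications. \emph{Comput. Geom.} 45, 2012.
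\bibitem{AP} A.~B. Aleksandrov and V.~V. Peller. Estimates of operator moduli of continuity. arXiv:1104.3553, 2011.
\bibitem{Bas} A.~G. Baskakov. Methods of abstract harmonic analysis in the perturbation of linear operators. \emph{Siberian Math. J.} 24, 1983.
\bibitem{BPV} P.~Benner, A.~Prajapati and P.~Van Dooren. Robust forms for passive descriptor systems. arXiv:2609.39465, 2026.
\bibitem{BNT} V.~D. Blondel, Y.~Nesterov and J.~Theys. On the accuracy of the ellipsoid norm approximation of the joint spectral radius. \emph{Linear Algebra Appl.} 394, 2005.
\bibitem{CWL} S.~Chen, J.~Wu and G.~Li. Two approaches based on pole sensitivity and stability radius measures for finite precision digital controller realizations. \emph{Systems Control Lett.} 45:321--329, 2002.
\bibitem{Dav} E.~B. Davies. Lipschitz continuity of functions of operators in the Schatten classes. \emph{J. London Math. Soc.} 37, 1988.
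\bibitem{DP} G.~E. Dullerud and F.~Paganini. \emph{A Course in Robust Control Theory}. Springer, 2000.
\bibitem{FG} I.~J. Fialho and T.~T. Georgiou. Optimal finite wordlength digital controller realization. \emph{Proc. American Control Conference}, 1999.
\bibitem{GL} M.~Gevers and G.~Li. \emph{Parametrizations in Control, Estimation and Filtering Problems: Accuracy Aspects}. Springer, 1993.
\bibitem{John} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}. Interscience, 1948.
\bibitem{KB} L.~H. Keel and S.~P. Bhattacharyya. Robust, fragile, or optimal? \emph{IEEE Trans. Automat. Control} 42, 1997.
\bibitem{MVd} V.~Mehrmann and P.~Van Dooren. Optimal robustness of passive discrete time systems. arXiv:1909.06871, 2019.
\bibitem{MVc} V.~Mehrmann and P.~Van Dooren. Optimal robustness of port-Hamiltonian systems. arXiv:1904.13326, 2019.
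\bibitem{MiV} T.~Mitchell and P.~Van Dooren. Root-max problems, hybrid expansion-contraction, and quadratically convergent optimization of passive systems. arXiv:2109.00974, 2021.
\bibitem{NP} F.~Nazarov and V.~Peller. Lipschitz functions of perturbed operators. arXiv:0905.4855, 2009.
\bibitem{RS} G.-C. Rota and G.~Strang. A note on the joint spectral radius. \emph{Indag. Math.} 22, 1960.
\bibitem{Vin} G.~Vinnicombe. \emph{Uncertainty and Feedback}. Imperial College Press, 2001.
\end{thebibliography}
\end{document}
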